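# An Exact Redundancy Criterion for Incremental Projection Learning under Known Noise Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Ogawa stated a sufficient condition for a training example to be redundant in incremental projection learning, that is, to have no influence on any later learning result. We replace it by a necessary and sufficient condition. Outputs are scalar, the inputs and noise correlations of the examples that may still arrive are known, and redundancy is required for every target function. First, we prove the criterion for arbitrary test points, allowing singular noise and samples that do not determine the target. For finite data it takes a cubic number of arithmetic operations. Second, we show that the earlier condition can fail when later noise is correlated with present noise. For positive definite noise of condition number at most $\kappa$, rejection by that condition increases the variance by a worst-case factor of exactly $(\kappa+1)^2/(4\kappa)$ when used at one time, and $1+\Theta((\kappa-1)^2\kappa^{-1}\log^2 n)$ when used along a stream of $n$ examples. Finally, if examples arrive in pairs and singular noise is allowed, deciding effectiveness becomes NP-complete.

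## Nomenclature

| Symbol | Meaning |
|---|---|
| $H$, $K$ | Hilbert space of functions and its reproducing kernel |
| $S$, $T$ | examples already learned, and examples that may be added |
| $G$ | set of test functions |
| $A_D$, $Q_D$, $f_D$ | sampling operator, noise correlation matrix and learning result for a set $D$ |
| $P_D$ | orthogonal projection onto $\mathcal R(A_D^*)$ |
| $\psi_i,\tilde\psi_i,\xi_i$ | functions in $H$ |
| $\nu_i,\rho_i,\epsilon_g$ | noise vectors |
| $a[w]$ | the finite sum $\sum_i w_i a_i$ |
| $T_b$, $T_v$ | examples effective through the bias, and through the variance alone |
| $A^*,A^\dagger,\mathcal R(A)$ | adjoint, Moore–Penrose inverse and range of $A$ |

## 1 Introduction

An incremental learner must decide which examples to keep before it sees the rest of the data. Common rules base this decision on the present error or the present dictionary (Platt, 1991; Engel et al., 2004). However, data that leave the present result unchanged may matter later (Sugiyama & Ogawa, 2001b; see also Jenkinson Alvarez, 2026). Sugiyama and Ogawa (2001b) therefore called an example redundant only if no later data can make it matter. For incremental projection learning (IPL; Sugiyama & Ogawa, 2001a), their Theorem 1 asserts that the vanishing of a function $\xi$ is sufficient.

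Two other lines of work give exact answers to related questions. The first compares fixed sets of observations. It includes linear sufficiency (Baksalary & Kala, 1981), updates of the singular linear model (Jammalamadaka & Sengupta, 1999), and redundancy of moment conditions for all or some parameters (Breusch et al., 1999; Qian, 2002). Applied directly to our question, these tests must be repeated for every possible set of later examples.

The second line considers all conditioning sets together. Geiger and Heckerman (1993) proved that two variables in a regular Gaussian distribution are independent given every subset of the others exactly when the variables split into two independent groups separating them. This is the closest result known to us. It does not settle redundancy at a test point, because projection learning puts no prior on the target. Section 3.1 shows that adding a prior changes the answer.

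We obtain three groups of results, assuming known inputs and noise correlations. First, we characterize redundancy for every set of test points, without rank conditions (Theorem 1, the main result). The criterion combines correlations with the linear dependencies among sampling functions. For the whole function, we also find how many later examples are needed before a given example matters (Theorem 2). Second, we show that $\xi=0$ is not sufficient in general, and determine the cost of using it under positive definite noise (Theorem 3). Finally, two natural extensions of the problem are shown to be NP-complete (Theorem 4).

## 2 Formulation of the learning problem

### 2.1 Projection learning and linear statistics

Let $H$ be a complex reproducing kernel Hilbert space. Inner products are linear in the first argument. Example $i$ has input $x_i$ and output

$$y_i=f(x_i)+n_i=\langle f,\psi_i\rangle+n_i,\qquad \psi_i=K(\cdot,x_i),$$

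where $f\in H$ is unknown. The noise has mean zero and known finite correlations $Q_{ij}=E(n_i\overline{n_j})$.

For a finite set $D$ of examples, let $y_D$ and $n_D$ be the vectors of outputs and noise values. Put $A_Df=(f(x_i))_{i\in D}$ and $Q_D=(Q_{ij})_{i,j\in D}$. Let $P_D$ be the orthogonal projection onto $\mathcal R(A_D^*)=\operatorname{span}\{\psi_i:i\in D\}$.

**Definition 1 (Projection learning)** (Ogawa, 1987). The learning result is $f_D=X_Dy_D$, where the linear operator $X_D$ minimizes $E\|X_Dn_D\|^2$ subject to $X_DA_D=P_D$. We set $f_\emptyset=0$.

**Proposition 1** (Ogawa, 1987). *A minimizer exists. If $Q_D$ is positive definite, then $X_D=V_D^\dagger A_D^*Q_D^{-1}$, where $V_D=A_D^*Q_D^{-1}A_D$.*

Regard $\nu_i=\overline{n_i}$ as a vector in the space $L^2$ of square-integrable random variables. Weights $w=(w_i)$ always have finite support. For a family of vectors $a_i$, write $a[w]=\sum_iw_ia_i$. A linear statistic has the form

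$$\langle y,w\rangle=\sum_i y_i\overline{w_i}=\langle f,\psi[w]\rangle+\overline{\nu[w]}.$$

We call $\psi[w]$ its *signal vector* and $\nu[w]$ its *noise vector*, and say that this pair *represents* the statistic. Two statistics agree almost surely for every $f$ exactly when their pairs agree. This relation is written $\equiv$.

### 2.2 Quantities used in IPL

Let $S$ be the finite set of examples already learned. Let $T$, the *pool*, be a disjoint set containing the present candidate and all examples that may arrive later. It may be infinite, and inputs may repeat.

Put $U=A_SA_S^*+Q_S$ and $q_i=E(\overline{n_i}\,n_S)$. For $i,j\in T$, define

$$s_i=A_S\psi_i+q_i,\qquad t_i=U^\dagger s_i,$$

$$\tilde\psi_i=\psi_i-P_S\psi_i,\qquad \xi_i=\psi_i-A_S^*t_i,$$

$$\beta_i=y_i-f_S(x_i)-\langle y_S-A_Sf_S,t_i\rangle,$$

$$\alpha_{ij}=K(x_i,x_j)+Q_{ij}-\langle t_j,s_i\rangle.$$

Except for the off-diagonal $\alpha_{ij}$, these quantities occur in the IPL update. We write $\rho_i$ for the noise vector of $\beta_i$, and $\epsilon_g$ for the noise vector of $\langle f_S,g\rangle$.

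## 3 Exact criterion for redundancy

### 3.1 Two examples

**Example 1.** Let $H$ consist of constants, with $K=1$. Let $u_1,u_2,u_3$ be uncorrelated noises of unit variance, and let

$$y_1=f+u_1,\qquad y_2=f+u_1+u_2,\qquad y_3=f+u_2+u_3.$$

For $S=\{1\}$ we have $U=s_2=2$, so $\xi_2=0$ and $\alpha_{22}=1$. Nevertheless,

$$f_{\{1,3\}}=\frac{2y_1+y_3}{3},\qquad f_{\{1,2,3\}}=\frac{2y_1-y_2+y_3}{2},$$

with variances $2/3$ and $1/2$. The second example measures noise that returns in the third.

Thus Theorem 1 of Sugiyama and Ogawa (2001b) needs an additional assumption on later noise, even for positive definite correlation matrices. In the case $\alpha>0$, its proof compares the learning operators only at the next step.

**Example 2.** Let $H$ be the space of linear functions on $\mathbb R^4$, with orthonormal coefficients $(\theta,a,b,d)$. Take white noise and

$$y_0=\theta+n_0,\qquad y_1=\theta+a+n_1,\qquad y_2=a+b+n_2,$$

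$$y_3=b+n_3,\qquad y_4=b+d+n_4.$$

Let $S=\{0\}$, and suppose that only $\theta=f(1,0,0,0)$ is wanted. Examples 1, 2 and 3 matter, since $y_1-y_2+y_3$ is a second unbiased estimate of $\theta$. Example 4 never matters, since no other example can cancel $d$.

Correlations among $\epsilon_g$ and the $\rho_i$ would select example 1 alone. With independent Gaussian priors on the coefficients, the criterion of Geiger and Heckerman would select all four. Neither gives the correct set.

### 3.2 Identification of effective training examples

Fix a nonempty set $G\subseteq H$ of test functions. The choice $G=H$ concerns the whole learning result. The choice $G=\{K(\cdot,x)\}$ concerns its value at $x$.

**Definition 2.** A finite set $F\subseteq T\setminus\{c\}$ is a *witness* for $c\in T$ if

$$\langle f_{S\cup F\cup\{c\}},g\rangle\not\equiv\langle f_{S\cup F},g\rangle\quad\text{for some }g\in G.$$

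The example $c$ is *effective* if it has a witness, and *redundant* otherwise. Its *delay* is the least size of a witness, or $\infty$ if there is none.

For $G=H$, this is the redundancy of Sugiyama and Ogawa, required for every target with probability one. Corollary 1 treats prescribed targets and outputs.

The criterion is constructed in three steps. Paths of length zero are allowed.

**(i) Bias graph.** Join distinct $i,j\in T$ if $\langle\tilde\psi_i,\tilde\psi_j\rangle\ne0$. Call $i$ a root if $\langle g,\tilde\psi_i\rangle\ne0$ for some $g\in G$. Let $T_b$ be the set of vertices connected to a root.

**(ii) Relations.** Call a weight $z$ a *relation* if $\tilde\psi[z]=0$. Choose a maximal set $J\subseteq T\setminus T_b$ for which the family $(\tilde\psi_j)_{j\in J}$ is linearly independent. Put $R=T\setminus(T_b\cup J)$. For each $e\in R$, there is a unique relation $z^e$ supported in $J\cup\{e\}$ with $z^e_e=1$. Put

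$$C_e=\operatorname{supp}z^e,\qquad r_e=\rho[z^e].$$

**(iii) Variance graph.** Join distinct $e,e'\in R$ if

$$C_e\cap C_{e'}\ne\emptyset\quad\text{or}\quad\langle r_e,r_{e'}\rangle\ne0.$$

Call $e$ a root if $r_e$ is not orthogonal to the set $\{\epsilon_g:g\in G\}\cup\{\rho_i:i\in T_b\}$. Let $R_1$ be the set of vertices connected to a root, and put $T_v=\bigcup_{e\in R_1}C_e$.

**Theorem 1 (Exact redundancy criterion).** *The following hold for every $S$, $T$ and $G$ as above, and for arbitrary, possibly singular, noise correlations.*

*(a) An example $c$ is effective if and only if $c\in T_b\cup T_v$.*

*(b) All redundant examples can be rejected together. For every finite $F\subseteq T$ and every $g\in G$,*

$$\langle f_{S\cup F},g\rangle\equiv\langle f_{S\cup(F\cap(T_b\cup T_v))},g\rangle.$$

*(c) An example belongs to $T_b$ if and only if, for some witness and some target, adding it changes the mean of a tested value. If $c\in T_v$, adding $c$ after any witness preserves all tested means and strictly reduces some tested variance.*

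Appendix A contains the proof. By (a), $T_v$ does not depend on the choice of $J$. In Example 2, $T_b$ is empty and we may take $J=\{1,2,4\}$. Then $r_3=\nu_1-\nu_2+\nu_3-\nu_0$ and $T_v=C_3=\{1,2,3\}$.

Suppose that $T$ and $G$ are finite and that the inner products and noise correlations are given. The construction needs a fixed number of matrix products and eliminations, and two graph searches. It therefore classifies all examples in $O((|S|+|T|+|G|)^3)$ exact arithmetic operations.

The criterion can also be applied at each arrival, with $S$ the set retained so far. No tested value is changed by this procedure. Indeed, delete the rejected examples from the full data in their order of arrival, and apply Definition 2 to each deletion.

Call an output vector $y_D$ *admissible* if it lies in $\mathcal R(A_D)+\mathcal R(Q_D)$. Outputs are admissible with probability one.

**Corollary 1 (Prescribed targets and outputs).**

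*(a) Let $F$ be a witness for $c$. The tested results differ with positive probability for every target outside a proper closed subspace of $H$. If $Q_{S\cup F\cup\{c\}}$ is positive definite, this holds for every target.*

*(b) Fix admissible outputs on $S\cup\{c\}$ with $\beta_c\ne0$. Some admissible finite continuation gives different tested results with and without $c$ if and only if $c\in T_b\cup T_v$.*

*(c) Suppose that there is no noise, and fix $f$. Then $f_{S\cup F\cup\{c\}}\ne f_{S\cup F}$ for some $F$ if and only if the bias graph connects $c$ to an example $i$ with $y_i\ne f_S(x_i)$.*

For noisy prescribed outputs with $\beta_c$ exactly zero, an effective example may happen to have no influence. We do not classify these coincidences.

### 3.3 Redundancy for the whole function

When every function is tested, one graph suffices and also gives the delay.

**Theorem 2.** *Let $G=H$, and join distinct $i,j\in T$ when $\alpha_{ij}\ne0$. The delay of $c$ equals its graph distance from $\{i:\xi_i\ne0\}$. In particular, $c$ is redundant if and only if $\xi$ vanishes on its entire connected component.*

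The proof is in Appendix B. It reduces this case to orthogonal projections, where the connectivity principle of Geiger and Heckerman applies. We prove that principle in a form that allows singular Gram matrices and records distances.

**Corollary 2.** *Let $G=H$. Suppose that the noise on $T\setminus\{c\}$ is uncorrelated with the noise on $S\cup\{c\}$. Then $c$ is redundant if and only if $\xi_c=0$.*

This gives a hypothesis under which the earlier criterion is valid, together with its converse.

## 4 Generalization capability lost through rejection

A learner may wish to use $\xi=0$ even when Corollary 2 does not apply, since this test needs no information about later examples. We now determine the resulting loss. Throughout this section, $G=H$.

For $D'\subseteq D$, say that replacing $D$ by $D'$ *costs at most $L$* if $P_{D'}=P_D$ and

$$\operatorname{Var}\langle f_{D'},g\rangle\le L\operatorname{Var}\langle f_D,g\rangle\quad\text{for all }g\in H.$$

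For $L\ge1$, this implies $E\|f_{D'}-f\|^2\le L\,E\|f_D-f\|^2$.

**Theorem 3.** *Suppose that there are finitely many examples, and that their noise correlation matrix is positive definite with condition number at most $\kappa$, where $\kappa>1$.*

*(a) Fix $S$ and an integer $d\ge1$. Removing from $S\cup T$ all pool examples of delay at least $d$ costs at most*

$$\left(\frac{1+\gamma^{2d}}{1-\gamma^{2d}}\right)^2,\qquad \gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*This factor is attained for every $d$ and $\kappa$.*

*(b) Let $n$ examples arrive in order. Reject each one whose function $\xi$, computed from the examples retained before it, is zero. This costs at most*

$$1+\frac{5(\kappa-1)^2}{4\kappa}\lceil\log_2n\rceil^2.$$

*For every even $n$, there is an instance whose variance ratio is at least*

$$1+\frac{(\kappa-1)^2}{8\pi^2\kappa}\ln^2\frac n2.$$

Appendix C proves both parts. For $d=1$, part (a) rejects exactly the examples with $\xi_i=0$, and its factor is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. Part (b) shows that repeated use of the same test has unbounded worst-case cost for every fixed $\kappa>1$.

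## 5 Computational limits of redundancy criteria

The delay formula of Theorem 2 has no polynomial-time counterpart for test points unless P = NP. The same obstacle prevents an efficient extension of Theorem 1 to examples with two outputs.

**Theorem 4.** *For finite instances with rational data, allowing singular noise, the following problems are NP-complete.*

*(a) Given one test point and an integer $k$, decide whether $c$ has delay at most $k$.*

*(b) Given $G=H$ and a partition of $T\setminus\{c\}$ into pairs, decide whether $c$ has a witness that is a union of pairs.*

The reductions are in Appendix D.

## 6 Conclusion

For known inputs and noise correlations, we characterized the examples that can influence a later projection learning result at prescribed test points. The criterion separates effects on the bias from effects on the variance, and permits all remaining examples to be rejected together. The earlier test $\xi=0$ is exact when later noise is uncorrelated with present and past noise. For positive definite correlated noise, we determined its worst-case cost exactly for one use, and up to absolute constants for repeated use.

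## Appendices

## A Proof of Theorem 1

For finite $D$, put

$$N_D=\{\nu[z]:\operatorname{supp}z\subseteq D,\ \psi[z]=0\}.$$

In $H\oplus L^2$, put $v_i=(\psi_i,\nu_i)$ and $W_D=\operatorname{span}\{v_i:i\in D\}$. The matrix $U$ is the Gram matrix of $(v_j)_{j\in S}$, and $Ut_i=s_i$ are the normal equations for projecting $v_i$ onto $W_S$. Hence the residual is

$$\hat v_i=v_i-v[t_i]=(\xi_i,\ \nu_i-\nu[t_i]),\qquad \alpha_{ij}=\langle\hat v_j,\hat v_i\rangle=\langle\hat v_j,v_i\rangle. \tag{1}$$

We use four lemmas, whose proofs are collected in Appendix E. The first is the classical description of best linear unbiased statistics.

**Lemma 1.** *Up to $\equiv$, $\langle f_D,g\rangle$ is the unique statistic supported on $D$ whose signal vector is $P_Dg$ and whose noise vector is orthogonal to $N_D$.*

**Lemma 2.** *The signal vector of $\beta_i$ is $\tilde\psi_i$, and $\rho_i\perp N_S$. For every finite $F\subseteq T$ and every $g$, there is a weight $w$ supported on $F$ such that*

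$$\tilde\psi[w]\text{ is the orthogonal projection of }g\text{ onto }\operatorname{span}\{\tilde\psi_i:i\in F\}, \tag{2}$$

$$\epsilon_g+\rho[w]\perp\rho[z]\quad\text{for every relation }z\text{ supported on }F. \tag{3}$$

*Every such $w$ satisfies $\langle f_{S\cup F},g\rangle\equiv\langle f_S,g\rangle+\langle\beta,w\rangle$.*

For the next lemma, take any family $(a_i)$ and any set of target vectors in a Hilbert space. Join distinct indices whose vectors are not orthogonal. Call $i$ a root if $a_i$ is not orthogonal to some target. The *depth* of an index is its distance from the roots.

**Lemma 3.** *(a) If $F$ is finite and $|F|$ is less than the depth of $c$, then adding $a_c$ to $(a_i)_{i\in F}$ does not change the projection of any target onto their span.*

*(b) Let $c=i_0,\ldots,i_k$ be a shortest path to the roots, and let $g$ be a target with $\langle g,a_{i_k}\rangle\ne0$. Then $a_{i_0},\ldots,a_{i_k}$ are linearly independent, and the projection of $g$ onto their span has a nonzero coefficient on $a_c$.*

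Divide $R$ into *blocks*, the classes of the equivalence relation generated by $C_e\cap C_{e'}\ne\emptyset$. For a block $M$, put $Z_M=\operatorname{span}\{z^e:e\in M\}$. Weights from different blocks have disjoint supports. This is the construction of matroid components from fundamental circuits (Krogdahl, 1977). The next lemma is a form of the path argument of Tutte (1958), and we give a direct proof.

**Lemma 4.** *Let $\phi$ and $\chi$ be nonzero linear functionals on $Z_M$. There is $z\in Z_M$ with $\phi(z)\chi(z)\ne0$ such that every element of $Z_M$ supported in $\operatorname{supp}z$ is a multiple of $z$.*

**(Proof of Theorem 1)** By the definition of $T_b$,

$$\tilde\psi_i\perp G\quad\text{and}\quad\tilde\psi_i\perp\tilde\psi_j\qquad(i\notin T_b,\ j\in T_b). \tag{4}$$

Thus the restrictions of a relation to $T_b$ and to its complement are relations. Moreover, independence on $J$ gives

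$$z=\sum_{e\in R}z_ez^e\quad\text{for every relation supported outside }T_b. \tag{5}$$

*Step 1: rejection outside $T_b\cup T_v$.* Fix $g\in G$ and a finite $F$. Put $F'=F\cap(T_b\cup T_v)$, and let $w$ satisfy (2) and (3) for $F'$.

By (4), $w$ also satisfies (2) for $F$, and its restriction to $T_v$ is a relation. Since $T_v\cap R=R_1$, eq. (5) shows that $\epsilon_g+\rho[w]$ is a linear combination of

$$\epsilon_g,\qquad \rho_i\ (i\in T_b),\qquad r_e\ (e\in R_1).$$

Every $r_e$ with $e\notin R_1$ is orthogonal to all these vectors.

Let $z$ be a relation supported on $F$. The sets $C_e$ with $e\notin R_1$ do not meet $T_v$. Hence (4) and (5) give

$$z=z'+\sum_{e\in R\setminus R_1}z_ez^e,$$

where $z'$ is the restriction of $z$ to $F'$ and is itself a relation. Thus (3) holds for $F$. Lemma 2 proves (b), and every example outside $T_b\cup T_v$ is redundant.

*Step 2: effects on means and variances.* The signal vector of $\langle f_{S\cup F},g\rangle$ is $P_Sg$ plus the projection in (2). By Lemma 3, adding $c$ changes this vector for some $F$ and $g\in G$ exactly when $c\in T_b$.

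If the signal vector is unchanged, the difference of the old and new noise vectors lies in $N_{S\cup F\cup\{c\}}$. It is orthogonal to the new noise vector by Lemma 1. A nonzero difference therefore strictly reduces the variance. This proves (c). It remains to construct a witness for each $c\in T_v$.

*Step 3: a chain of blocks.* Call two distinct blocks adjacent if the spaces $\rho[Z_M]$ and $\rho[Z_{M'}]$ are not orthogonal. Let $M_0$ be the block containing an $e$ with $c\in C_e$. Since $c\in T_v$, there is a chain of adjacent blocks from $M_0$ to a block containing a root. Choose a shortest one, $M_0,\ldots,M_k$.

We next choose $g\in G$ and a finite $F_0\subseteq T_b$ with $(\tilde\psi_i)_{i\in F_0}$ independent, such that the weight $w^0$ determined by (2) on $F_0$ satisfies

$$u:=\epsilon_g+\rho[w^0]\not\perp\rho[Z_{M_k}]. \tag{6}$$

If some $\epsilon_g$ has this property, take $F_0=\emptyset$. Otherwise, among the $i\in T_b$ with $\rho_i\not\perp\rho[Z_{M_k}]$, choose one of least depth in the bias graph. Let $F_0$ be a shortest path from $i$ to the roots, and choose $g$ as in Lemma 3(b). Then $w^0_i\ne0$. All other vertices of the path have smaller depth, so their vectors $\rho_j$ are orthogonal to $\rho[Z_{M_k}]$. So is $\epsilon_g$, and (6) follows.

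In either case, $u\perp\rho[Z_{M_l}]$ for $l<k$, because these blocks contain no root.

*Step 4: one relation from each block.* Put $p_{k+1}=u$. For $l=k,k-1,\ldots,0$, apply Lemma 4 on $Z_{M_l}$ with the following functionals:

- $\phi(z)=\langle\rho[z],p_{l+1}\rangle$.
- If $l>0$, $\chi(z)=\langle\rho[z],p'\rangle$, where $p'\in\rho[Z_{M_{l-1}}]$ is chosen so that $\chi\ne0$. This is possible by adjacency.
- If $l=0$, $\chi(z)=z_c$, which is nonzero by the choice of $M_0$.

Call the resulting relation $z^{(l)}$, and put $p_l=\rho[z^{(l)}]$. The functional $\phi$ is nonzero at the first stage by (6). At each later stage it is nonzero because of the preceding choice of $\chi$.

Consecutive members of $p_0,\ldots,p_{k+1}$ are not orthogonal. All other pairs of distinct members are orthogonal, since the chain is shortest. By Lemma 3(b),

$$P_{\operatorname{span}(p_0,\ldots,p_k)}u\ne P_{\operatorname{span}(p_1,\ldots,p_k)}u, \tag{7}$$

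where $P$ denotes orthogonal projection onto the indicated subspace.

*Step 5: the witness.* Put

$$F_1=F_0\cup\bigcup_{l=0}^k\operatorname{supp}z^{(l)}.$$

A relation on $F_1$ vanishes on $F_0$, by (4) and independence. By (5) it splits into its block components. Lemma 4 therefore shows that the relations on $F_1$ are spanned by $z^{(0)},\ldots,z^{(k)}$. Those on $F_1\setminus\{c\}$ are spanned by $z^{(1)},\ldots,z^{(k)}$.

For both sets, the solutions of (2) are $w^0$ plus a relation. By (3), the noise vectors of the two learning results are obtained by subtracting from $u$ the two projections in (7). They differ, so $F_1\setminus\{c\}$ is a witness. ∎

**(Proof of Corollary 1)** For a witness and a suitable $g$, let $\delta=(h,\eta)\ne0$ represent the difference of the two statistics. Its mean square is $|\langle f,h\rangle|^2+\|\eta\|^2$. Positive definite noise forces $\eta\ne0$. This proves (a).

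For (b), admissible outputs are exactly those of the form $y_i=\langle\omega,v_i\rangle$ with $\omega\in H\oplus L^2$. A statistic represented by $v$ then has value $\langle\omega,v\rangle$. A redundant example thus has no influence on admissible data.

Let $c$ be effective. If $\delta\notin W_{S\cup\{c\}}$, add to $\omega$ a vector orthogonal to that space so as to make $\langle\omega,\delta\rangle\ne0$. This preserves the prescribed outputs.

Otherwise, $\delta-a(\tilde\psi_c,\rho_c)\in W_S$ for some scalar $a$. By Lemma 2, this vector is also a combination of the pairs $(\tilde\psi_i,\rho_i)$. Its first component lies in $\mathcal R(A_S^*)$ and is orthogonal to it, so it is zero. Its second component then lies in $N_S\cap N_S^\perp$. Hence $\delta=a(\tilde\psi_c,\rho_c)$ with $a\ne0$, and its value is $\bar a\beta_c\ne0$.

For (c), we have $f_D=P_Df$ and $\langle f,\tilde\psi_i\rangle=y_i-f_S(x_i)$. Apply Lemma 3 to $(\tilde\psi_i)$ with the single target $f$. ∎

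## B Proof of Theorem 2

Let $E_D$ be the orthogonal complement of $\{0\}\oplus N_D$ in $W_D$. A vector of $W_D$ is orthogonal to $H\oplus\{0\}$ exactly when it belongs to $\{0\}\oplus N_D$. Therefore

$$E_D=P_{W_D}(H\oplus\{0\}).$$

Taking the first component maps $E_D$ bijectively onto $\mathcal R(A_D^*)$. By Lemma 1, $\langle f_D,g\rangle$ is represented by the element of $E_D$ with first component $P_Dg$. Hence two sets $D,D'$ give equivalent results for all $g$ if and only if $E_D=E_{D'}$.

For $D\subseteq D'$, this is equivalent to

$$P_{W_D}(g,0)=P_{W_{D'}}(g,0)\quad\text{for all }g\in H.$$

Indeed, if $E_D=E_{D'}$, the right-hand side lies in $W_D$ and so equals the left-hand side. The converse is immediate.

Now $W_{S\cup F}$ is the orthogonal sum of $W_S$ and $\operatorname{span}\{\hat v_i:i\in F\}$. Apply Lemma 3 to $(\hat v_i)$ with targets $(g,0)$. By (1), its edges are given by $\alpha_{ij}\ne0$ and its roots by $\xi_i\ne0$. Part (a) excludes witnesses smaller than the depth of $c$. Part (b) supplies a witness of that size when the depth is finite. ∎

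**(Proof of Corollary 2)** If $\xi_c\ne0$, the delay is zero. If $\xi_c=0$, eq. (1) gives $\alpha_{ic}=\langle\nu_c-\nu[t_c],\nu_i\rangle=0$ for $i\ne c$. Thus $c$ is isolated and is redundant. ∎

## C Proof of Theorem 3

Part (a) uses the polynomial method for conjugate gradients and inverses of band matrices (Greenbaum, 1979; Demko et al., 1984). Part (b) uses the logarithmic growth of triangular truncation (Kwapień & Pełczyński, 1970). Rectangular submatrices of $Q$ are written $Q_{FD}$.

**Lemma 5.** *Let $Q_S$ be positive definite. Then $\xi_i=0$ if and only if $h(x_i)=Q_{iS}Q_S^{-1}A_Sh$ for all $h\in H$. In that case, $\alpha_{ji}=Q_{ji}-Q_{jS}Q_S^{-1}Q_{Si}$ for every $j\in T$.*

**(Proof of Theorem 3)** Scaling the noise changes neither delays nor variance ratios. For the upper bounds, assume that the eigenvalues of $Q$ lie in $[1,\kappa]$.

Put $I_D(h)=\langle V_Dh,h\rangle$. By Proposition 1, $\operatorname{Var}\langle f_D,g\rangle=\langle V_D^\dagger g,g\rangle$. If $D'\subseteq D$ and $I_D\le LI_{D'}$, the two sampling operators have the same null space. Inverting on its orthogonal complement shows that the cost is at most $L$. When $\dim H=1$, the variance ratio is exactly $I_D/I_{D'}$.

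For disjoint $D$ and $F$, block inversion gives

$$I_{D\cup F}(h)=I_D(h)+\langle\Sigma^{-1}b,b\rangle, \tag{8}$$

where

$$\Sigma=Q_F-Q_{FD}Q_D^{-1}Q_{DF},\qquad b=A_Fh-Q_{FD}Q_D^{-1}A_Dh.$$

The eigenvalues of $\Sigma$ lie in $[1,\kappa]$, since $\Sigma^{-1}$ is a principal submatrix of $Q_{D\cup F}^{-1}$.

*Upper bound in (a).* Take $D=S$ and $F=T$ in (8). Let $T'$ consist of the examples of delay less than $d$. By Lemma 5 and Theorem 2, $b$ is supported on examples of delay zero. They also show that, if $\Sigma_{ij}\ne0$, the delay of $i$ is at most that of $j$ plus one. Hence $p(\Sigma)b$ is supported on $T'$ for every polynomial $p$ of degree less than $d$.

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of the first kind, and define $p$ by

$$1-\lambda p(\lambda)=\varphi(\lambda):=\frac{\mathrm{Ch}_d\big((\kappa+1-2\lambda)/(\kappa-1)\big)}{\mathrm{Ch}_d\big((\kappa+1)/(\kappa-1)\big)}.$$

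On $[1,\kappa]$ we have $|\varphi|\le\delta:=2\gamma^d/(1+\gamma^{2d})$. With $x=p(\Sigma)b$,

$$\begin{aligned}
\langle(\Sigma_{T'})^{-1}b_{T'},b_{T'}\rangle
&\ge 2\operatorname{Re}\langle b,x\rangle-\langle\Sigma x,x\rangle\\
&=\langle\Sigma^{-1}b,b\rangle-\langle\Sigma^{-1}\varphi(\Sigma)b,\varphi(\Sigma)b\rangle\\
&\ge(1-\delta^2)\langle\Sigma^{-1}b,b\rangle.
\end{aligned} \tag{9}$$

By (8), the cost is at most $(1-\delta^2)^{-1}$, which is the stated factor.

*Equality in (a).* Let $\lambda_0<\cdots<\lambda_d$ be the points of $[1,\kappa]$ where $\varphi$ alternates between $\delta$ and $-\delta$. Let $\mu$ be the probability measure on these points with weights proportional to $\prod_{j\ne l}|\lambda_l-\lambda_j|^{-1}$. For a polynomial $u$ of degree less than $d$, the integral $\int\varphi u\,d\mu$ is a multiple of its divided difference of order $d$, and so vanishes.

Let $Q$ represent multiplication by $\lambda$ in the orthonormal polynomial basis of $L^2(\mu)$. It is tridiagonal with nonzero adjacent entries, and its eigenvalues are the $\lambda_l$. Take $S=\emptyset$ and $T=\{0,\ldots,d\}$. Let $H$ be spanned by a function $h$ with $A_Th=(1,0,\ldots,0)$.

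Example $l$ has delay $l$, and $\Sigma=Q$. The vector $b-Qx=\varphi(Q)b$ vanishes on $T'$ by the integral identity, so the first inequality in (9) is an equality. The second is an equality because $\varphi(Q)^2=\delta^2I$.

*Upper bound in (b).* Let $D$ be the retained set and $F$ the rejected set, indexed by arrival time. Write $Q_D=\Lambda\Lambda^*$ with $\Lambda$ lower triangular. Put

$$B=Q_{FD}(\Lambda^*)^{-1},\qquad a=\Lambda^{-1}A_Dh.$$

Then $I_D(h)=\|a\|^2$. Applying Lemma 5 to the retained predecessors of $i\in F$ gives

$$h(x_i)=\sum_{j\in D,\ j<i}B_{ij}a_j.$$

Thus $b=-B^+a$ in (8), where $B^+$ keeps only the entries with $j>i$. Since $\Sigma\ge I$, the cost is at most $1+\|B^+\|^2$.

Group the pairs $i<j$ by the length of the smallest dyadic interval containing both. There are at most $\lceil\log_2n\rceil$ groups. Each gives a direct sum of submatrices of $B$, so

$$\|B^+\|\le\lceil\log_2n\rceil\|B\|.$$

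We have $BB^*=Q_F-\Sigma\le(\kappa-1)I$. Also $\|B\|\le\|Q_{FD}\|\le(\kappa-1)/2$, because $Q_{FD}$ is a submatrix of $Q-\frac{\kappa+1}{2}I$. Using the first estimate for $\kappa\ge5$ and the second for $\kappa\le5$ gives $\|B\|^2\le5(\kappa-1)^2/(4\kappa)$.

*Lower bound in (b).* Put $k=n/2$ and $r=(\kappa-1)/(\kappa+1)$. Let $F$ consist of the odd arrival times and $D$ of the even ones. Number each set by $1,\ldots,k$, and define

$$B_{ij}=\frac{r}{\pi(j-i+1/2)},\qquad Q_D=I,\qquad Q_{FD}=B,\qquad Q_F=BB^*+(1-r^2)I.$$

The numbers $1/(\pi(l+1/2))$, $l\in\mathbb Z$, are the Fourier coefficients of the function $\mathrm i e^{-\mathrm it/2}$ on $(0,2\pi)$, which has modulus one. Hence $\|B\|\le r$. A singular value decomposition reduces $Q$ to $2\times2$ blocks with determinant $1-r^2$ and trace in $(0,2]$. Its eigenvalues therefore lie in $[1-r,1+r]$, and its condition number is at most $\kappa$.

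Let $H$ be spanned by a function $h$ equal to $1$ at the inputs of $D$, and to $\sum_{j<i}B_{ij}$ at the $i$-th input of $F$. By Lemma 5 and induction, the rule retains exactly $D$. In (8), $I_D(h)=k$, $\Sigma=(1-r^2)I$, and

$$|b_i|=\frac r\pi\sum_{l=0}^{k-i}\frac1{l+1/2}\ge\frac r\pi\ln\big(2(k-i)+3\big).$$

For $i\le\lceil k/2\rceil$, this is at least $(r/\pi)\ln k$. The variance ratio is therefore at least

$$1+\frac{r^2}{1-r^2}\frac{\ln^2k}{2\pi^2}=1+\frac{(\kappa-1)^2}{8\pi^2\kappa}\ln^2k.\qquad ∎$$

## D Proof of Theorem 4

By Lemma 1, a proposed witness can be checked by rational linear algebra, so both problems are in NP. We reduce from Exact Cover by 3-Sets and from 3-SAT, which are NP-complete (Garey & Johnson, 1979). The first reduction follows the sparse approximation argument of Natarajan (1995). The second adapts the idea of paths with forbidden pairs (Gabow et al., 1976). In both, $H$ is a space of linear functions with orthonormal coefficients.

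**(a)** Take a family of triples in $\{1,\ldots,3k\}$. Let the coefficients of $f$ be $\theta,a_1,\ldots,a_{3k}$, and test $\theta$. The set $S$ contains one output $y_0=\theta+n_0$ of unit variance. The pool is noiseless. It contains $y_c=\theta+\sum_ja_j$ and an output $\sum_{j\in\tau}a_j$ for each triple $\tau$.

An unbiased statistic for $\theta$ with weight zero on $y_c$ is equivalent to $y_0$. A nonzero weight on $y_c$ is possible exactly when the incidence vectors of the triples in $F$ span the all-ones vector. In that case $\theta$ is recovered without noise, and $F$ is a witness. At most $k$ triples span the all-ones vector exactly when they form an exact cover.

**(b)** Take a formula with clauses $1,\ldots,k$. Let $f$ have a coefficient $\theta$ and a coefficient $a_l$ for each Boolean variable. Let $u_0,\ldots,u_k$ be uncorrelated noises of unit variance. The only output in $S$ is $y_0=\theta+u_0$, and $y_c=u_k$.

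For each occurrence of variable $l$ in clause $j$, form a pair. Its first output is the pure noise $u_{j-1}-u_j$. Its second output is noiseless, and equals $a_l$ for a positive occurrence or $a_l+\theta$ for a negative occurrence. Since $\psi_c=0$, adding $c$ changes no mean. There are three cases for a union $F$ of pairs.

1. If $F$ contains complementary occurrences, it determines $\theta$ and every sampled $a_l$ without noise. The results with and without $c$ coincide.

2. If $F$ omits some clause $j$, consider $c$ and the pure-noise outputs of the later clauses. They have zero signal and are uncorrelated with all remaining outputs. By Lemma 1, omitting any of them changes nothing.

3. Otherwise, $F$ selects consistent literals from every clause. With $c$, the identity
$$y_0-\sum_{j=1}^k(u_{j-1}-u_j)-y_c=\theta$$
gives exact recovery. Without $c$, no linear identity gives $\theta$. Indeed, all available outputs are unchanged if we formally decrease $\theta$ by one, increase every $u_j$ by one, and increase $a_l$ by one for each negatively selected variable. Thus $F$ is a witness.

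A witness of the required form exists exactly when the formula is satisfiable. ∎

## E Proofs of lemmas

**(Proof of Lemma 1)** Put $w=X_D^*g$. Then $\langle f_D,g\rangle=\langle y,w\rangle$ and $\psi[w]=P_Dg$. If $z$ is supported on $D$ and $\psi[z]=0$, the operator

$$y\mapsto X_Dy+a\langle y,z\rangle g$$

satisfies the constraint of Definition 1 for every $a\in\mathbb C$. Minimality at $a=0$ gives $\nu[w]\perp\nu[z]$. If two statistics have the stated properties, the difference of their noise vectors lies in $N_D\cap N_D^\perp$, and so is zero. ∎

**(Proof of Lemma 2)** The definitions give

$$\beta_i=y_i-\langle y_S,t_i\rangle-\langle f_S,\xi_i\rangle.$$

By (1), this statistic is represented by $\hat v_i-(P_S\xi_i,\epsilon_{\xi_i})$. Its first component is $\xi_i-P_S\xi_i=\tilde\psi_i$. Both pairs are orthogonal to $\{0\}\oplus N_S$, so $\rho_i\perp N_S$.

To obtain $w$, start with any solution of (2). Then add a relation that removes the projection of $\epsilon_g+\rho[w]$ onto the space of vectors $\rho[z]$ in (3).

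Every statistic on $S\cup F$ is a statistic on $S$ plus some $\langle\beta,z\rangle$. The signal vectors of these two terms are orthogonal. Hence

$$N_{S\cup F}=N_S+\{\rho[z]:z\text{ is a relation supported on }F\}.$$

Under (2) and (3), the statistic $\langle f_S,g\rangle+\langle\beta,w\rangle$ has signal vector $P_{S\cup F}g$. Its noise vector is orthogonal to both spaces on the right. Lemma 1 completes the proof. ∎

**(Proof of Lemma 3)** For (a), consider the component of $c$ in the graph induced on $F\cup\{c\}$. All its vertices are within distance $|F|$ of $c$, so it contains no root. Its vectors are orthogonal to every target and to the other vectors in this set. They contribute nothing to either projection.

For (b), put $b_l=a_{i_l}$ for $l\le k$ and $b_{k+1}=g$. The inner product $\langle b_l,b_j\rangle$ is nonzero when $|l-j|=1$ and zero when $|l-j|\ge2$.

Take a nontrivial combination of $b_0,\ldots,b_k$, and let $j$ be its largest index with nonzero coefficient. Its inner product with $b_{j+1}$ is nonzero. This proves independence.

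Write the residual of $g$ as $\sum_{l=0}^{k+1}\lambda_lb_l$, with $\lambda_{k+1}=1$. If $\lambda_0=0$, let $j\ge1$ be the least index with $\lambda_j\ne0$. The residual is then not orthogonal to $b_{j-1}$, a contradiction. ∎

**(Proof of Lemma 4)** Choose a shortest sequence $e_0,\ldots,e_p$ in $M$ such that $\phi(z^{e_0})\ne0$, $\chi(z^{e_p})\ne0$, and consecutive supports meet. Such a sequence exists because the $z^e$ span $Z_M$ and $M$ is a block. Minimality gives

$$\phi(z^{e_l})=0\ \ (l>0),\qquad \chi(z^{e_l})=0\ \ (l<p),$$

and nonconsecutive supports are disjoint.

For $1\le l\le p$, choose $j_l\in C_{e_{l-1}}\cap C_{e_l}$. This index belongs to no other support in the sequence. For $z=\sum_la_lz^{e_l}$, the equations $z_{j_l}=0$ therefore read

$$a_{l-1}z^{e_{l-1}}_{j_l}+a_lz^{e_l}_{j_l}=0.$$

Their solution space is one-dimensional, and a nonzero solution has every $a_l\ne0$. For this solution, $\phi(z)=a_0\phi(z^{e_0})\ne0$ and $\chi(z)=a_p\chi(z^{e_p})\ne0$.

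An element of $Z_M$ supported in $\operatorname{supp}z$ is a combination of $z^{e_0},\ldots,z^{e_p}$, as its coordinates on $R$ show. It also vanishes at every $j_l$. It is therefore a multiple of $z$. ∎

**(Proof of Lemma 5)** The equation $Ut_i=s_i$ is equivalent to $A_S\xi_i=Q_St_i-q_i$. If $\xi_i=0$, then $t_i=Q_S^{-1}q_i$ and $\psi_i=A_S^*Q_S^{-1}q_i$.

Conversely, the last identity makes $Q_S^{-1}q_i$ a solution of $Ut=s_i$. Since $U$ is invertible, it gives $\xi_i=0$. Taking inner products with $h$ yields the stated equivalence. The formula for $\alpha_{ji}$ follows by substituting $\hat v_i=(0,\nu_i-\nu[Q_S^{-1}q_i])$ into (1). ∎
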